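# MAKING AN ARBITRARY ESTIMATOR DOMINATE LEAST SQUARES IN HIGH-DIMENSIONAL GAUSSIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A lasso with data-driven penalties can be far better than least squares at some parameter values and worse at others. We show that the second feature can be removed while the first is kept, for the lasso and for every other estimator. The setting is a linear model with $p$ variables, any full-rank design, and normal errors of known variance. Given any estimator, there is a randomized estimator that has smaller prediction risk than least squares at every parameter value. Outside an event whose probability vanishes as $p\to\infty$, it returns exactly the original estimate whenever the loss of that estimate is at most $1-\varepsilon$ times the least-squares risk, for fixed $\varepsilon>0$. The agreement is uniform over parameters for which some three variables can be deleted while moving the mean vector by at most $\exp\{o(p^{1/2})\}$ error standard deviations, and this exponent is sharp. The proof is nonconstructive. For variable selection rules we also give an explicit construction, based on an $m$-out-of-$n$ bootstrap. When there are $q\to\infty$ zero coefficients, the worst-case price of never doing worse than least squares is a factor $\{1+o(1)\}\,p^{4/(q-2)}$ in effective sample size.

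*Key words and phrases:* Hardy inequality, lasso, m-out-of-n bootstrap, minimax estimation, oracle property, Stein phenomenon, variable selection.

## 1. Introduction

The lasso of Tibshirani (1996) is used because it can be much more accurate than least squares. Hall, Lee and Park (2009) showed that it attains oracle performance if each coefficient has its own penalty, chosen by the $m$-out-of-$n$ bootstrap. At the end of their Section 2.2 they noted a drawback: the final estimator can be less accurate than the least-squares pilot from which it was built. They observed the same of the adaptive lasso of Zou (2006).

For a fixed number of variables the drawback is unavoidable. Leeb and Pötscher (2008) proved that every estimator that consistently finds the zero coefficients has unbounded maximal risk relative to least squares; see also Yang (2005). With many variables one might hope to keep the estimate when it is good and to fall back on something safer when it is not. There are two obstacles. An estimator tuned by resampling need not be a continuous function of the data, and need not admit an unbiased risk estimate. Moreover, the decision to fall back adds risk of its own, and exact domination leaves no room for a remainder term.

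We show that both obstacles can be overcome with no assumption on the estimator, provided the errors are normal with known variance and $p$ is large. Theorem 1 gives a randomized estimator that dominates least squares in finite samples. It is unlikely to overrule the original estimate when the latter improves on the least-squares risk by a fixed proportion. At such parameter values it therefore inherits the zero pattern and limiting distribution of the original estimator, including any oracle property in the sense of Fan and Li (2001). The result covers prediction loss for all full-rank designs, and coefficient loss for designs with bounded condition number. Agreement is guaranteed on a set that includes every vector with three zero coefficients, and also a ball of radius $\exp\{o(p^{1/2})\}$. Theorem 2 shows that radius $\exp(cp^{1/2})$ is too large, for every $c>0$.

Theorem 1 asserts existence, and it needs a substantial gain over least squares. For variable selection under prediction loss we give an explicit estimator, which needs only a large number $q$ of zero coefficients. We borrow the idea of Hall, Lee and Park of deciding which coefficients vanish at the precision of a smaller sample size $m$. Theorem 3 shows that any rule which succeeds at that precision yields an estimator that is never worse than least squares and usually equals the oracle fit, provided $n/m$ slightly exceeds $p^{4/(q-2)}$. Theorem 4 shows that this factor cannot be reduced for general designs and rules.

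The closest earlier results concern particular estimators. Sclove, Morris and Radhakrishnan (1972) improved a pretest for one submodel by positive-part shrinkage of the type of James and Stein (1961). George (1986) constructed minimax estimators that shrink towards several prespecified subspaces. Zhou and Hwang (2005) and Maruyama (2014) constructed minimax thresholding rules for a normal mean. These constructions rest on explicit formulae, and do not reproduce a procedure supplied by the user.

There is also a large literature on combining estimators, for example Leung and Barron (2006) for projections and Bellec and Zhang (2021) for Lipschitz estimators. Its bounds have positive remainders, and so do not give domination. The aim of doing well on part of the parameter space, subject to a bound on maximal risk, goes back to Hodges and Lehmann (1952) and Bickel (1983). Selection by resampling was studied by Shao (1996) and Meinshausen and Bühlmann (2010).

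## 2. Model and Bootstrap Methods

### 2.1. Model and estimators

We observe
$$Y=X\beta+\epsilon,\qquad \epsilon\sim \mathrm N(0,\sigma^2I_n), \tag{2.1}$$
where $X$ is a fixed $n\times p$ matrix of rank $p\ge3$ and $\sigma$ is known. An estimator is any measurable function of $Y$ and of auxiliary random variables independent of $Y$, such as those used in resampling.

The loss is $\mathcal L(b,\beta)=(b-\beta)^{\rm T}M(b-\beta)$, with $M$ positive definite. Let $\kappa$ be the condition number of $(X^{\rm T}X)^{-1/2}M(X^{\rm T}X)^{-1/2}$. *Prediction loss* corresponds to $M=X^{\rm T}X$, and has $\kappa=1$ for every design. Coefficient loss corresponds to $M=I$, and then $\kappa$ is the condition number of $X^{\rm T}X$.

The least-squares estimator $\tilde\beta$ has constant risk, $r_0$ say, and this is the minimax risk. Thus an estimator is *minimax* exactly when its risk is at most $r_0$ for all $\beta\in\mathbb R^p$.

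Put
$$Z=\sigma^{-1}(X^{\rm T}X)^{1/2}\tilde\beta,\qquad \theta=\sigma^{-1}(X^{\rm T}X)^{1/2}\beta .$$
Then $\xi=Z-\theta$ is $\mathrm N(0,I_p)$, and we identify estimators of $\beta$ with estimators of $\theta$. For $R\subseteq\{1,\dots,p\}$, let $Q_R$ be the orthogonal projection, of rank $|R|$, with kernel $\{\theta:\beta_j=0\text{ for }j\in R\}$. Write $\mathcal R(\beta)=\{j:\beta_j=0\}$. The oracle estimator $\hat\beta_{\rm or}$ is least squares with the variables in $\mathcal R(\beta)$ deleted, and corresponds to $Z-Q_{\mathcal R(\beta)}Z$.

For $H\ge1$, define
$$\Theta(H)=\{\beta:\ \|Q_R\theta\|\le H\text{ for some }R\text{ with }|R|=3\}.$$
Membership means that some three variables can be deleted, and the others refitted, while moving $X\beta$ by at most $H\sigma$. The set contains all vectors with at least three zeros, and all vectors with $\|X\beta\|\le H\sigma$.

### 2.2. Bootstrap algorithm

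This construction is used in Section 3.3. Let $\widehat{\mathcal R}$ be any rule, possibly randomized, for estimating $\mathcal R(\beta)$. It might be the zero set of a lasso with bootstrap penalties. Given $0<m\le n$, put
$$A=n/m,\qquad \alpha=(A-1)^{1/2},\qquad Y^*=Y+\alpha\,\epsilon^*,$$
where $\epsilon^*$ is an independent copy of $\epsilon$. Unconditionally, $Y^*$ follows (2.1) with variance $\sigma^2n/m$, so it has the precision of a sample of size $m$. This is a parametric form of the $m$-out-of-$n$ bootstrap. Take $m<n$, a number $\eta>0$ and an integer $q_0$, and proceed as follows.

(a) Compute the selection frequencies $\rho_R(z)=P\{\widehat{\mathcal R}(Y^*)=R\mid Z=z\}$.

(b) For $|R|\ge q_0$, with $\Phi$ the standard normal distribution function, put
$$x_R(z)=\Big[\min\Big\{1,\ \Phi^{-1}(\rho_R(z)),\ \{(1+\eta)|R|\}^{1/2}-\|Q_Rz\|\Big\}\Big]_+$$
and $\chi_R=\sin^2(\pi x_R/2)$. The sets $N_R=\{x_R>0\}$ are disjoint, because $\rho_R>1/2$ on $N_R$. Let $N$ be their union.

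(c) With $B_t$ a standard Brownian motion in $\mathbb R^p$ and $\gamma=\eta^2q_0/480$, put
$$u(z)=E\exp\Big\{\gamma\int_0^\infty I(z+B_t\in N)\,dt\Big\}.$$

(d) Let $\check\beta$ correspond to the following estimator of $\theta$:
$$Z-\sum_R\chi_R(Z)\,Q_RZ+2\Big\{1-\sum_R\chi_R(Z)\Big\}\nabla\log u(Z). \tag{2.2}$$

When the resamples agree on a submodel and that submodel fits, (2.2) is exactly the restricted least-squares estimator. Otherwise the last term supplies shrinkage, whose savings pay for the transitions between submodels.

## 3. Theoretical Properties

### 3.1. Arbitrary estimators

**Theorem 1.** *There is an absolute constant $C$ with the following property. Assume* (2.1), *let $H\ge1$ and $0<\varepsilon<1$, and let $\hat\beta$ be any estimator. Then there is a randomized estimator $\bar\beta$ such that* (a) *$E\,\mathcal L(\bar\beta,\beta)<r_0$ for every $\beta\in\mathbb R^p$; and* (b) *for every $\beta\in\Theta(H)$,*
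$$P\big\{\mathcal L(\hat\beta,\beta)\le(1-\varepsilon)r_0,\ \ \bar\beta\ne\hat\beta\big\}\le C\,\frac{\kappa^2}{\varepsilon^2}\Big(\frac{\log H}{p^{1/2}}+\frac{\log p}{p^{1/4}}\Big). \tag{3.1}$$

Letting $\varepsilon$ decrease sufficiently slowly with $p$ gives the following.

**Corollary.** *Assume* (2.1), *with $p\to\infty$, $\kappa$ bounded and $\log H=o(p^{1/2})$. For any estimators $\hat\beta$ there are randomized estimators $\bar\beta$, with risk everywhere below $r_0$, such that $P(\bar\beta=\hat\beta)\to1$ along every sequence $\beta\in\Theta(H)$ for which $P\{\mathcal L(\hat\beta,\beta)\le cr_0\}\to1$ for some $c<1$.*

The last condition holds, in particular, if $\hat\beta$ has risk $o(r_0)$. Along these sequences every statement about $\hat\beta$ that holds in probability or in distribution holds also for $\bar\beta$. We do not claim that the two risks are asymptotically equivalent.

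The restriction on $H$ is sharp.

**Theorem 2.** *Assume* (2.1) *and prediction loss. Fix $c>0$, put $H=\exp(cp^{1/2})$, and take any sequence of designs with $p\to\infty$. There are estimators $\hat\beta$ such that, for every sequence of minimax estimators $\bar\beta$,*
$$\liminf_{p\to\infty}\ \sup_{\|X\beta\|\le H\sigma}P(\hat\beta=\beta,\ \bar\beta\ne\hat\beta)\ \ge\ 2\Phi(c/\sqrt2)-1 .$$

So at this radius a minimax estimator must sometimes discard an estimate that is exactly right.

### 3.2. Why domination costs so little

The following sketch explains the proof of Theorem 1. By duality it suffices to face two priors. One, $\mu$, weights the risk constraints, and the other, $\nu$, weights the demand that $\hat\beta$ be kept. Let $h$ and $f$ be the corresponding marginal densities of $Z$. The Bayes estimator for $\mu$ improves on least squares by the Fisher information of $h$ (Brown (1971)), and this saving is the budget available for keeping $\hat\beta$.

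The two Bayes estimators differ by $\nabla\log(h/f)$. Where this gradient is small, an estimate that is good under $\nu$ is good under $\mu$, and keeping it does no harm. Where $h/f$ is tiny relative to the budget, keeping it costs almost nothing. Hardy's inequality shows that $h/f$ is rarely very large relative to the budget. There remains a range of $\log(h/f)$, of length $O\{\log(pH)\}$, on which the gradient is large. Integration by parts shows that each unit of this range has probability roughly $p^{-1/2}$. This accounts for the condition $\log H=o(p^{1/2})$.

### 3.3. Theory for the m-out-of-n bootstrap

The oracle saves only a proportion $q/p$ of the prediction risk, which may be too little for Theorem 1. The estimator of Section 2.2 has no such requirement.

**Theorem 3.** *Assume* (2.1) *and prediction loss. Let $0<\eta\le1/4$, $600\,\eta^{-3}\le q_0\le p$ and*
$$n/m\ \ge\ e^{12\eta}\,p^{4/(q_0-2)}. \tag{3.2}$$
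*Then, for every rule $\widehat{\mathcal R}$,* (a) *$\check\beta$ is well defined and minimax; and* (b) *for every $\beta$ with $q\ge q_0$ zero components,*
$$P(\check\beta\ne\hat\beta_{\rm or})\le7\,P\{\widehat{\mathcal R}(Y^*)\ne\mathcal R(\beta)\}+\exp(-\eta^2q/32).$$

The constants have not been optimized. If $q_0\to\infty$ we may take $\eta=(600/q_0)^{1/3}$, and then $e^{12\eta}\to1$.

**Theorem 4.** *Assume* (2.1) *and prediction loss. Fix $0<\varepsilon<1$, and suppose that $q\to\infty$ and $1\le n/m\le(1-\varepsilon)\,p^{4/(q-2)}$. There are designs, rules $\widehat{\mathcal R}$, and sets $\mathcal B$ of vectors with exactly $q$ zeros, such that* (a) *$\sup_{\beta\in\mathcal B}P\{\widehat{\mathcal R}(Y^*)\ne\mathcal R(\beta)\}\to0$; and* (b) *$\inf_{\beta\in\mathcal B}P\{\mathcal R(\bar\beta)=\mathcal R(\beta)\}\to0$ for every sequence of minimax estimators $\bar\beta$.*

In summary, when $q\to\infty$, the factor in sample size that converts every consistent selection rule, on every design, into a minimax estimator with oracle performance is $\{1+o(1)\}\,p^{4/(q-2)}$. It tends to 1 if and only if $q/\log p\to\infty$.

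### 3.4. The case of very large p

Suppose $X$ has rank $d\ge3$, possibly with $p>n$. Under prediction loss only fitted values matter, so we may reparametrize by $d$ linearly independent columns. Theorem 1 then holds with $d$ in place of $p$ and the ball $\|X\beta\|\le H\sigma$ in place of $\Theta(H)$.

Our proofs use both normality and knowledge of $\sigma$. We make no claim that either estimator can be computed efficiently.

## 4. Technical Arguments

Below, $C$ denotes an absolute constant whose value may change, $\phi$ is the $\mathrm N(0,I_p)$ density, and $\Delta$ is the Laplacian. We use the standard bound $P(\chi_d^2>d+t)\le\exp\{-t^2/(8d)\}$ for $0\le t\le d$.

### 4.1. Proof of Theorem 1

After rescaling, the loss of an estimator $\delta$ of $\theta$ is $\|\delta-\theta\|_D^2$, where $\langle x,y\rangle_D=x^{\rm T}Dy$ and $I\le D\le\kappa I$. Thus $p\le r_0=\operatorname{tr}D\le\kappa p$. By Stein's (1981) identity, the estimator
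$$Z-(p-2)\,D^{-1}Z/(Z^{\rm T}D^{-1}Z) \tag{4.1}$$
has risk everywhere below $r_0$; see Berger (1976). We may therefore assume that the right side of (3.1) is less than 1. Put
$$k=\log(pH),\qquad t=16(pk)^{1/2}.$$
If the constant in (3.1) is large enough, it follows that $p$ is as large as we require, $\kappa/\varepsilon\le p^{1/8}$, $k\le p^{1/2}$ and $t\le p$.

Write the given estimator as $Z+g$, where $g=g(Z,W)$ and $W$ comprises the residuals and the auxiliary variables. Then $W$ is independent of $Z$, and its law does not depend on $\theta$. Let $\mathcal E$ be the event $\|g+\xi\|_D^2\le(1-\varepsilon)r_0$.

In Steps 1–5 we fix a finitely supported probability measure $\nu$ on the values of $\theta$ corresponding to $\Theta(H)$, and a nonzero, finitely supported measure $\mu$ on $\mathbb R^p$. Probabilities refer to $\theta\sim\nu$. Define
$$f=\nu*\phi,\quad h=\mu*\phi,\quad a=\nabla\log f,\quad b=\nabla\log h,\quad \ell=\log(h/f).$$
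Multiplying $\mu$ by a positive constant does not affect the conclusion of these steps, so we assume
$$\int h\|b\|^2=1. \tag{4.2}$$
Both $f$ and $h$ are finite normal mixtures and $\nabla\ell=b-a$ is bounded. This justifies the integrations by parts below.

*Step 1: A good estimate can be recognized under $\nu$.* We have $E(\xi\mid Z)=-a$ and $K\equiv\operatorname{cov}(\xi\mid Z)=I+\nabla a$. Apply the identity $E\{(\|\xi\|^2-p)F\}=E(\xi^{\rm T}\nabla_\xi F)$ to $F=\|\xi+a(\theta+\xi)\|^2$. Since $\nabla_\xi F=2K(\xi+a)$, we obtain
$$2E\operatorname{tr}K^2=E\{(\|\xi\|^2-p)\,\|\xi+a\|^2\}\le(2p)^{1/2}\cdot4\,(E\|\xi\|^4)^{1/2}.$$
(The equality is a form of the derivative formula for minimum mean squared error; compare Guo, Wu, Shamai and Verdú (2011).) Hence $E\|K\|_{\rm op}\le Cp^{3/4}$.

Let $G$ be the set of values of $(Z,W)$ for which
$$\|g\|_D^2\le9\kappa p,\qquad \|a\|^2\le4p,\qquad \|g\|_D^2-2\langle g,a\rangle_D\le-\varepsilon p/2. \tag{4.3}$$
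Except with probability $32\kappa^2/(\varepsilon^2p)$, we have $|\,\|\xi\|_D^2-r_0|\le\varepsilon p/4$. Together with $\mathcal E$, this implies the first part of (4.3) and
$$\|g\|_D^2+2\langle g,\xi\rangle_D\le-3\varepsilon p/4 .$$
The third part of (4.3) then follows unless $|\langle g,\xi+a\rangle_D|>\varepsilon p/8$. When $\|g\|_D^2\le9\kappa p$, Chebyshev's inequality bounds the probability of this, given $(Z,W)$, by $576\kappa^2\|K\|_{\rm op}/(\varepsilon^2p)$. Finally, $\|a\|^2-p\le E\{(\|\xi\|^2-p)_+\mid Z\}$, so $P(\|a\|^2>4p)\le p^{-1/2}$. Therefore
$$P(\mathcal E\setminus G)\le C(\kappa/\varepsilon)^2p^{-1/4}. \tag{4.4}$$

*Step 2: Consequences of Hardy's inequality.* In $\mathbb R^3$, Hardy's inequality states that $\int v^2/\|x\|^2\le4\int\|\nabla v\|^2$. Apply it to $v=h^{1/2}$ on translates of the range of $Q_R$, where $|R|=3$. By (4.2), and then Jensen's inequality,
$$\int\frac{h(z)}{\|Q_Rz\|^2}\,dz\le1,\qquad \int\frac{\mu(d\theta)}{3+\|Q_R\theta\|^2}\le1. \tag{4.5}$$
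Put $w(z)=\max_{|R|=3}(1+\|Q_Rz\|^2)^{-1}$. Then $\int hw\le p^3$, and the definition of $\Theta(H)$ gives $\int f/w\le4+H^2\le5H^2$. By the Cauchy–Schwarz inequality, $Ee^{\ell/2}=\int(fh)^{1/2}\le(5p^3)^{1/2}H$. Hence
$$P(\ell\ge6k)\le3/p. \tag{4.6}$$

Next define $T(z)=\int\phi(z-\theta)\,(\|z-\theta\|^2-p-t)_+\,\mu(d\theta)$. The formula $\Delta\phi(x)=(\|x\|^2-p)\phi(x)$ and Jensen's inequality give
$$\Delta h\le th+T,\qquad h\|b\|^2\le(p+t)h+T,\qquad \int|\Delta f|\le(2p)^{1/2}. \tag{4.7}$$
Also $T^2/h\le\int\phi(z-\theta)(\|z-\theta\|^2-p-t)_+^2\,\mu(d\theta)$. Using $1+\|x\|^2\le2(1+\|y\|^2)(1+\|x+y\|^2)$ and the second part of (4.5), we find that
$$\int wT^2/h\le6p^3E\{(1+\|\xi\|^2)(\|\xi\|^2-p-t)_+^2\}\le Cp^6e^{-t^2/(16p)}=Cp^6(pH)^{-16}.$$
Since $\int_{\ell<1}h/w\le5eH^2$, another application of the Cauchy–Schwarz inequality yields
$$\int_{\ell<1}T\le Cp^{-5}. \tag{4.8}$$

*Step 3: Large values of $\ell$.* Let $\psi=\min(\ell_+,6k)$. Integration by parts and (4.7) give
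$$\int_{0<\ell<6k}f\,a^{\rm T}(a-b)=-\int\nabla f^{\rm T}\nabla\psi=\int\psi\,\Delta f\le6k(2p)^{1/2}.$$
Now $2a^{\rm T}(a-b)\ge\|a\|^2-\|b\|^2$, and $\int_{\ell>0}f\|b\|^2\le1$ by (4.2). Thus $\int_{0<\ell<6k}f\|a\|^2\le Ckp^{1/2}$. On $G$ we have
$$\kappa\|a\|^2\ge\|a\|_D^2\ge2\langle g,a\rangle_D-\|g\|_D^2\ge\varepsilon p/2,$$
and so
$$P(G\cap\{0<\ell<6k\})\le C(\kappa/\varepsilon)\,k\,p^{-1/2}. \tag{4.9}$$

*Step 4: Intermediate values of $\ell$.* For an integer $j$ with $0\le j\le\lceil3\log p\rceil$, put $\lambda=e^{1-j}$ and $x=h/(\lambda f)$. Then $p^{-3}\le\lambda\le e$ and $\nabla x=x(b-a)$. Integrating each term on the right by parts shows that
$$\int_{x<1}fx^2\|b-a\|^2=\frac1\lambda\int(1-x)_+\,\Delta h-\frac12\int(1-x^2)_+\,\Delta f .$$
Since $\int_{x<1}h\le\lambda$, results (4.7) and (4.8) bound the right side by $t+Cp^{-2}+p^{1/2}\le Ct$. On the set $-j\le\ell<1-j$ we have $e^{-1}\le x<1$. Sum over $j$, apply Markov's inequality, and use $t\le16p^{3/4}$, to obtain
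$$P\Big(-3\log p\le\ell<1,\ \ \|b-a\|>\frac{\varepsilon p^{1/2}}{24\kappa}\Big)\le C(\kappa/\varepsilon)^2p^{-1/4}\log p. \tag{4.10}$$

*Step 5: An estimator for the pair $(\mu,\nu)$.* Define
$$S_1=G\cap\{\|b-a\|\le\varepsilon p^{1/2}/(24\kappa)\},\qquad S_2=G\cap\{\ell<-3\log p\},\qquad S=S_1\cup S_2 .$$
By (4.4), (4.6), (4.9) and (4.10),
$$P(\mathcal E\setminus S)\le\zeta\equiv C(\kappa/\varepsilon)^2\,(p^{-1/2}\log H+p^{-1/4}\log p). \tag{4.11}$$

Let $\delta$ equal $Z+g$ on $S$ and $Z+b$ elsewhere. Its risk is finite for every $\theta$. Put $\mathcal I=\int h\|b\|_D^2$, so that $\mathcal I\ge1$. Since $\int(z-\theta)\phi(z-\theta)\,\mu(d\theta)=-hb$,
$$\int\big(E_\theta\|\delta-\theta\|_D^2-r_0\big)\,\mu(d\theta)=E_W\int_Sh\,\|g-b\|_D^2-\mathcal I. \tag{4.12}$$
On $S_1$, (4.3) gives $2|\langle g,b-a\rangle_D|\le\varepsilon p/4$ and $\|b\|_D^2\le9\kappa p$. Hence, on $S_1$,
$$\|g-b\|_D^2\le\|b\|_D^2-\varepsilon p/4\le\{1-\varepsilon/(36\kappa)\}\,\|b\|_D^2 .$$
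On $S_2$ we have $h<p^{-3}f$. So (4.3), (4.7) and (4.8) give $\int_{S_2}h\|g-b\|_D^2\le C\kappa p^{-2}$. It follows that (4.12) is at most
$$-\varepsilon/(36\kappa)+C\kappa p^{-2}\le0. \tag{4.13}$$

*Step 6: Completion.* Let $P_0$ be the law of $(Z,W)$ when $\theta=0$. It has the same null sets as the law under any other $\theta$. Consider pairs $(\chi,y)$ in $L^2(P_0)$, with $0\le\chi\le1$ and $y$ taking values in $\mathbb R^p$. Such a pair defines the estimator that returns $Z+g$ with probability $\chi$, and $Z+y/(1-\chi)$ otherwise. Put
$$U_\theta=E_\theta\Big\{\chi\|g+\xi\|_D^2+\frac{\|y+(1-\chi)\xi\|_D^2}{1-\chi}\Big\}-r_0,\qquad V_\theta=E_\theta\{(1-\chi)I(\mathcal E)\}-\zeta,$$
with $0/0=0$ and $c/0=\infty$ for $c>0$. We seek a pair with $U_\theta\le0$ for all $\theta$ and $V_\theta\le0$ on $\Theta(H)$. Both functionals are convex. They are lower semicontinuous, by Fatou's lemma applied along almost surely convergent subsequences.

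Take finitely many of these functionals, including $U_0$, and let $0<s\le1$. We claim that some pair makes all of them at most $s$. Otherwise, the separating hyperplane theorem gives a convex combination of them that is at least $s$ at every pair where they are all finite. Let $\mu$ consist of the weights on the $U_\theta$, and $\nu$ of the normalized weights on the $V_\theta$. If either set of weights vanishes, choose the corresponding measure arbitrarily. By (4.11)–(4.13), the pair $\chi=I_S$, $y=(1-I_S)b$ makes the combination nonpositive. This contradiction proves the claim.

The pairs in the claim form a nonempty, closed, convex set. It is bounded, because $U_0\le1$, and so it is weakly compact. As the finite collection and $s$ vary, these sets have the finite intersection property. A point common to all of them defines a minimax estimator for which the left side of (3.1) is at most $\zeta$.

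Finally, use this estimator with probability $1-p^{-1}$, and (4.1) with probability $p^{-1}$. The risk is then strictly below $r_0$, and the additional $p^{-1}$ is absorbed in (3.1). ∎

### 4.2. Proof of Theorem 2

The argument follows the random coding and change of measure methods for the Gaussian channel; see Polyanskiy, Poor and Verdú (2010). The next lemma is used again in Section 4.4.

Let $1\le d\le p$ and $L>1$, and write $Z'$ for the first $d$ components of $Z$. Under $\Pi$, let the components of $Z$ be independent and normal, with $Z'\sim\mathrm N(0,L^2I_d)$ and the others having variance $pL^2$ and arbitrary means. Given $c_j\in\mathbb R^d$ with $\|c_j\|\le Ld^{1/2}$, let $\Pi_j$ be the same law except that $Z'\sim\mathrm N(c_j,I_d)$.

**Lemma.** *Let $\delta$ be minimax for the loss $\|\delta-\theta\|^2$. Let $F_1,F_2,\dots$ be disjoint events such that, on $F_j$, $\|\delta-Z\|^2\ge d/2$ and $s\le\|Z'-c_j\|^2\le4d$. Then*
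$$\sum_j\Pi_j(F_j)\le16\,L^{d-2}\exp\{(d-s)/2+4d/L\}.$$

**Proof of Lemma.** Write $\Pi=\mathrm N(z_0,\Gamma)$. This is the marginal law of $Z$ when $\theta\sim\mathrm N(z_0,\Gamma-I)$, and then $E(\xi\mid Z)=\Gamma^{-1}(Z-z_0)$. With $g=\delta-Z$, minimaxity gives
$$E\|g\|^2\le-2E(g^{\rm T}\xi)\le2\,(E\|g\|^2)^{1/2}(\operatorname{tr}\Gamma^{-1})^{1/2}.$$
Hence $E\|g\|^2\le4\operatorname{tr}\Gamma^{-1}\le8d/L^2$, and so $\sum_j\Pi(F_j)\le16/L^2$. On $F_j$ we have $\|Z'\|\le(L+2)d^{1/2}$, which implies $d\Pi_j/d\Pi\le L^d\exp\{(d-s)/2+4d/L\}$. ∎

To prove the theorem, take
$$d=p,\qquad L=H/p^{1/2},\qquad r^2=p+cp^{1/2},\qquad J=\lceil p^{-1}(H/r)^p\rceil .$$
Draw $c_1,\dots,c_J$ independently and uniformly from the ball of radius $H$. Let $\hat\theta$ be the unique $c_j$ within distance $r$ of $Z$, and zero if there is no unique such point. A point independent of $c_i$ lies within $r$ of $c_i$ with probability at most $(r/H)^p$. So there is a choice of distinct $c_j$ for which
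$$\frac1J\sum_j\Pi_j(\hat\theta=c_j)\ge P(\chi_p^2\le r^2)-p^{-1}\to\Phi(c/\sqrt2).$$

Let $\delta$ be minimax, and put $s=r^2-2\log L=p-cp^{1/2}+\log p$. For large $p$ we have $s\ge p/2$, so the lemma applies to $F_j=\{\delta=c_j,\ s\le\|Z-c_j\|^2\le4p\}$. Since $(r^2/p)^{p/2}\le\exp\{(r^2-p)/2\}$, it gives
$$\frac1J\sum_j\Pi_j(F_j)\le16\,p\,L^{-1}e^{4p/L}\to0 .$$
Therefore $J^{-1}\sum_j\Pi_j(\delta=c_j)\le P(\chi_p^2<s)+o(1)\to\Phi(-c/\sqrt2)$. Subtracting this from the bound for $\hat\theta$ proves the theorem. ∎

### 4.3. Proof of Theorem 3

By the Neyman–Pearson lemma, $\Phi^{-1}(\rho_R)$ is Lipschitz with constant $1/\alpha$, unless $\rho_R$ is identically 0 or 1. This fact is familiar from randomized smoothing (Salman et al. (2019)). By (3.2), $\alpha^2\ge12\eta$. Hence $x_R$ is Lipschitz, with $\|\nabla x_R\|^2\le1/\eta$, and $N_R$ is open.

*Step 1: The set $N$ is thin.* Fix $q\ge q_0$ and let $N^q=\bigcup_{|R|=q}N_R$. We show that, for all $z_0$ and $t>0$,
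$$P(z_0+B_t\in N^q)\le\min\Big[4\{e^{3\eta}(A^{-1}+3t^{-1})\}^{q/2},\ \{p^2/(4t)\}^{q/2}\Big]. \tag{4.14}$$
A $q$-dimensional ball of radius $r$ has volume at most $(2\pi er^2/q)^{q/2}$. A union bound therefore bounds the probability by $(ep/q)^q(2e/t)^{q/2}$. As $q^2\ge8e^3$, this gives the second term in (4.14).

For the first, let $z=z_0+B_t$ and $z^*=z+\alpha\omega$, where $\omega\sim\mathrm N(0,I_p)$ is independent of $z$. Regard $\widehat{\mathcal R}$ as a randomized function of $z^*$, so that $P(\widehat{\mathcal R}=R\mid z)=\rho_R(z)$. Put $v=\alpha^2/(t+\alpha^2)$. Given $z^*$, the vector $\omega$ is $\mathrm N\{\bar\omega,(1-v)I\}$, where $\bar\omega=v(z^*-z_0)/\alpha$. For $|R|=q$, let $F_R$ be the event that
$$\|Q_R(\omega-\alpha z)\|^2\le A(1+2\eta)q\quad\text{and}\quad\|Q_R(\omega-\bar\omega)\|^2\ge(1-v)^2(1-\eta)q .$$

Condition first on $z\in N_R$. The first squared norm has mean at most $A(1+\eta)q$ and variance at most $8Aq$. Since $\omega-\bar\omega=(1-v)\omega-v(z-z_0)/\alpha$, the second is stochastically no smaller than $(1-v)^2\chi_q^2$. By Chebyshev's inequality, $F_R$ fails with probability at most $10/(\eta^2q)\le1/4$. As $\rho_R>1/2$ on $N_R$,
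$$P(z\in N_R)\le4\,P(\widehat{\mathcal R}=R,\ F_R). \tag{4.15}$$

Now condition on $z^*$ instead. Since $\omega-\alpha z=A\omega-\alpha z^*$, the event $F_R$ confines $Q_R\omega$ to a ball of squared radius $(1+2\eta)q/A$. It also confines $Q_R\omega$ to points where its conditional density is at most $\{2\pi(1-v)\}^{-q/2}\exp\{-(1-v)(1-\eta)q/2\}$. Thus
$$P(F_R\mid z^*)\le\Big\{\frac{e^{3\eta+v}}{A(1-v)}\Big\}^{q/2}\le\{e^{3\eta}(A^{-1}+3t^{-1})\}^{q/2},$$
where we used $e^v/(1-v)\le(1+2v)/(1-v)=1+3\alpha^2/t$. Given $z^*$, the rule $\widehat{\mathcal R}$ is independent of $\omega$, and the events $\widehat{\mathcal R}=R$ are disjoint. Summing (4.15) over $R$ proves (4.14).

*Step 2: The function $u$.* Put $t_0=60/\eta$. By (3.2), $p^2A^{1-q/2}\le e^{-3\eta q}$ for $q\ge q_0$. Also,
$$A^{-1}+3t^{-1}\le\max\{e^\eta/A,\ 6/(\eta t)\}.$$
Use the first bound in (4.14) for $t\le Ap^2$, and the second for $t>Ap^2$, to obtain
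$$\int_{t_0}^\infty P(z_0+B_t\in N^q)\,dt\le4e^{-\eta q}+4t_02^{-q}+2^{-q}\le9t_0e^{-\eta q}.$$
The sum of these bounds over $q\ge q_0$ is at most $18t_0\eta^{-1}e^{-\eta q_0}\le t_0e^{-\eta q_0/2}$.

Let $O$ be the total time that $z_0+B_t$ spends in $N$. If $O>2t_0$, then more than $t_0$ of this time is spent after time $t_0$. Markov's inequality gives $P(O>2t_0)\le e^{-\eta q_0/2}$, uniformly in $z_0$. As in the argument of Khas'minskii (1959), the strong Markov property then gives $P(O>2jt_0)\le e^{-j\eta q_0/2}$ for $j\ge1$. Since $2\gamma t_0=\eta q_0/4$, the function $u$ is bounded. Clearly $u\ge1$.

By the Markov property, $u(z)=1+\gamma\int_0^\infty E\{(I_Nu)(z+B_t)\}\,dt$. Hence, in the sense of distributions,
$$\Delta u=-2\gamma I_Nu. \tag{4.16}$$
A bounded function on $\mathbb R^p$ with bounded Laplacian has bounded gradient and locally square-integrable second derivatives, by standard interior estimates (Gilbarg and Trudinger (2001, Chap. 9)). So (2.2) is well defined.

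*Step 3: Risk.* For a bounded vector field $g$ with bounded weak divergence, Stein's identity gives
$$E\|Z+g(Z)-\theta\|^2=p+E\,\mathcal S(g),\qquad \mathcal S(g)=2\operatorname{div}g+\|g\|^2 .$$
Write (2.2) as $Z+g(Z)$; this $g$ satisfies those conditions. Put $g_1=2\nabla\log u$. By (4.16), $\mathcal S(g_1)=4\Delta u/u=-8\gamma I_N$. Almost everywhere outside $N$, each $\chi_R$ and its gradient vanish, so $\mathcal S(g)=0$ there.

On $N_R$ we have $g=\chi g_0+(1-\chi)g_1$, where $\chi=\chi_R$ and $g_0=-Q_Rz$. Here $\mathcal S(g_0)=\|Q_Rz\|^2-2|R|\le-3q_0/4\le-8\gamma$. Expanding,
$$\mathcal S(g)=\chi\mathcal S(g_0)+(1-\chi)\mathcal S(g_1)+2\nabla\chi^{\rm T}(g_0-g_1)-\chi(1-\chi)\|g_0-g_1\|^2 .$$
Since $\|\nabla\chi\|^2=\pi^2\chi(1-\chi)\|\nabla x_R\|^2$, the last two terms total at most $\pi^2/\eta$. (This calculation parallels the IMS localization formula; see Cycon, Froese, Kirsch and Simon (1987).) As $8\gamma=\eta^2q_0/60\ge10/\eta$, we have $\mathcal S(g)\le0$ almost everywhere. This proves (a).

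*Step 4: Completion.* Let $R=\mathcal R(\beta)$. We have $\check\beta=\hat\beta_{\rm or}$ whenever $x_R(Z)=1$. By Markov's inequality,
$$P\{\rho_R(Z)<\Phi(1)\}\le7E\{1-\rho_R(Z)\}=7P\{\widehat{\mathcal R}(Y^*)\ne R\}.$$
Moreover, $\|Q_RZ\|^2$ is $\chi_q^2$, and $[\{(1+\eta)q\}^{1/2}-1]^2\ge(1+\eta/2)q$. The chi-squared tail bound now gives (b). ∎

### 4.4. Proof of Theorem 4

The assumptions imply $q=O(\log p)$. Put
$$\eta=\varepsilon/8,\qquad L=A^{1/2}p/q^3,\qquad \tau=(p^2L)^{-1},\qquad r=e^\eta(Aq)^{1/2},$$
and note that $L\to\infty$.

*Step 1: Design.* Let $\mathcal G$ be the set of integer multiples of $A^{1/2}/q$ in $[-Lq^{1/2},Lq^{1/2}]$. Then $|\mathcal G|\le2pq^{-3/2}+1$, so eventually $q(1+|\mathcal G|)\le p$. Call the first $q$ components of $\theta$ the vector $\theta'=(\theta_1,\dots,\theta_q)$, and label $q|\mathcal G|$ of the others $\theta_{iv}$, for $1\le i\le q$ and $v\in\mathcal G$. Define
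$$\beta_{iv}=\theta_i-\tau\theta_{iv},$$
and let every other component of $\beta$ equal the corresponding component of $\theta$. This map is invertible. It arises from a full-rank design, up to a rotation of $Z$ and $\theta$ that does not affect the loss.

*Step 2: Rule and priors.* Let $J=\lceil(e^{-2\eta}L/A^{1/2})^q\rceil$. Draw $d_1,\dots,d_J$ independently and uniformly from the ball of radius $Lq^{1/2}$ in $\mathbb R^q$. Obtain $c_j$ by rounding each component of $d_j$ towards zero to a point of $\mathcal G$, so that $\|c_j-d_j\|\le(A/q)^{1/2}$. Put $R_j=\{(i,c_{ji}):1\le i\le q\}$.

Let $Z^*$ be computed from $Y^*$ as $Z$ is from $Y$. The rule returns $R_j$ if $d_j$ is the only one of the $J$ points within distance $r$ of the first $q$ components of $Z^*$. If there is no such $j$, it returns the empty set.

Define a prior $\nu_j$ as follows. The last $p-q$ components of $\theta$ are independent and normal with variance $pL^2-1$. The mean of $\theta_{iv}$ is $v/\tau$, and the other means are zero. For $i\le q$, set $\theta_i=\tau\theta_{iv}$ with $v=c_{ji}$. Under $\nu_j$ we have $\mathcal R(\beta)=R_j$ almost surely, and
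$$E\|\theta'-c_j\|\le\tau L(pq)^{1/2}\le1/p. \tag{4.17}$$

Under $\nu_j$, the first $q$ components of $Z^*$ lie within $r$ of $d_j$ with probability tending to 1. A point independent of $\{d_i:i\ne j\}$ lies within $r$ of one of them with probability at most $(J-1)\{r/(Lq^{1/2})\}^q\le e^{-\eta q}$. This applies both to those components of $Z^*$ and to $c_j$. We can therefore fix the $d_j$ so that two things hold. First, the error probability $e_p$ of the rule, averaged over $\bar\nu=J^{-1}\sum_j\nu_j$, tends to zero. Second, all but $o(J)$ indices belong to $\mathcal J=\{j:c_i\ne c_j\text{ for all }i\ne j\}$.

Let $\mathcal B$ consist of the vectors with exactly $q$ zeros at which the rule errs with probability at most $e_p^{1/2}$. Then (a) holds, and $\bar\nu(\mathcal B)\to1$ by Markov's inequality.

*Step 3: Completion.* Let $\bar\beta$ be minimax, and let $\delta$ be the corresponding estimator of $\theta$. Define $\Pi_j$ as in Section 4.2, with $d=q$ and the means just specified. By (4.17), the marginal law of $Z$ under $\nu_j$ is within $1/p$ of $\Pi_j$ in total variation. For $j\in\mathcal J$, the events
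$$F_j=\big\{\mathcal R(\bar\beta)=R_j,\ \ \|Q_{R_j}Z\|^2\ge q/2,\ \ (1-\eta)q\le\|Z'-c_j\|^2\le4q\big\}$$
are disjoint. On $F_j$ we have $Q_{R_j}\delta=0$, so $\|\delta-Z\|^2\ge q/2$.

The variable $\|Q_{R_j}Z\|^2$ is $\chi_q^2$ under $\nu_j$, and $\|Z'-c_j\|^2$ is $\chi_q^2$ under $\Pi_j$. So the last two conditions in $F_j$ fail with probability $o(1)$, uniformly in $j$. The lemma gives
$$\begin{aligned}\int P\{\mathcal R(\bar\beta)=\mathcal R(\beta)\}\,d\bar\nu&\le o(1)+16\,J^{-1}L^{q-2}e^{\eta q}\\&\le o(1)+16\,q^6e^{3\eta q}\,A^{q/2-1}p^{-2}\\&\le o(1)+16\,q^6e^{3\eta q}(1-\varepsilon)^{q/2-1}\ \to\ 0 .\end{aligned}$$
Since $\bar\nu(\mathcal B)\to1$, this proves (b). ∎
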